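\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\s}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\W}{\bm{W}}
\newcommand{\kap}{\bm{\kappa}_{jk}}
\newcommand{\gam}{\widehat{\bm{\gamma}}}
\newcommand{\Loss}{\mathcal{L}}

\title{On Finite-Sample Identifiability of Contrastive Nonlinear ICA:\\
A Short Proof by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
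Nonlinear independent component analysis (nICA) seeks the independent sources
behind an unknown nonlinear mixture. For nICA by generalized contrastive learning
(GCL), Lyu and Fu stated a finite-sample bound on the cross-derivatives of the map
from the learned features to the sources. Their argument uses numerical
differentiation with an optimized step size. This work derives the bound by
integrating one product-rule identity against the feature density. The proof is
self-contained, has explicit constants, and involves no finite differences.
Read literally, the original statement is false, as two examples show. We
therefore add three regularity conditions, which replace steps that the original
proof takes for granted. Under these conditions we obtain the stated rate and
prefactor, with an explicit distribution-dependent constant. We also show that if
those steps are simply granted, the stated bound follows in a few lines with a
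numerical constant.
\end{abstract}

\section{Introduction}
Independence identifies linearly mixed sources when at most one of them is
Gaussian \citep{comon}. It does not identify nonlinearly mixed sources
\citep{pajunen}. \citet{gcl} restored identifiability by assuming that the sources
are independent given an observed auxiliary variable. Their GCL method trains a
logistic discriminator, and their proof differentiates the optimal discriminator
twice.

With finitely many samples, the discriminator is close to the optimal one only in
mean square. The central task is thus to pass from a small error in function
values to a small error in second derivatives. \citet{lyufu} formulated this
problem and addressed it under a bound on fourth derivatives. They approximate a
cross-derivative by a difference quotient, track eight remainder terms, and tune
the step size.

There is a more direct mechanism. A smooth, compactly supported function of one
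variable satisfies
\[
\int (f'')^2=\int f f''''\le \sup|f''''|\int|f|.
\]
The right-hand side already has the form of the bound of Lyu and Fu: a fourth
derivative times the error in function values. It remains to handle a
cross-derivative and a probability density.

\subsection{Contributions}
Our proof has three steps. First, an exact formula for the excess logistic risk
bounds the discriminator's error. Second, integration by parts bounds the
cross-derivatives of this error. Third, the variability condition of \citet{gcl}
transfers the bound to the learned features. The second step replaces the whole
numerical differentiation argument. It needs a bound only on the pure fourth
derivatives, and it yields the second moment that the theorem asserts. The original
proof also uses mixed fourth derivatives and ends with a first moment.

We do not prove Theorem~3.8 of \citet{lyufu} exactly as printed, because it is
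false in that form (Section~\ref{sec:ex}). Its proof treats the optimal
discriminator as bounded. It also applies a mean-square error bound at prescribed
values of the auxiliary variable and at shifted features, although that bound
holds only on average over the data distribution. Theorem~\ref{thm:main} replaces
these three steps by explicit conditions. For comparison,
Proposition~\ref{prop:granted} proves the bound with the original steps granted and
no condition on the density.

\subsection{Notation}
Vectors and matrices are bold, $\bm e_j$ is a coordinate vector, and $\|\cdot\|$
and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. The smallest singular
value of a square matrix is $\sigma_{\min}$. We write
$\partial_j=\partial/\partial y_j$. Letter subscripts on $f$, $t$, $p$ and on
parenthesized products denote derivatives, e.g., $t_{jk}=\partial_j\partial_k t$.

\section{Background}
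\subsection{The nICA Model}
We observe $\x=\bm g(\s)\in\R^D$ and an auxiliary variable $\bu\in\mathcal U$. The
unknown $\bm g$ is a smooth diffeomorphism defined on an open set
$\mathcal S\subseteq\R^D$. On $\mathcal S$ the sources obey
\begin{equation}\label{eq:model}
\log p(\s\mid\bu)=\sum_{i=1}^D q_i(s_i,\bu),
\end{equation}
where $q_i$ is twice differentiable in $s_i$. The aim is to recover $\s$ up to a
permutation and invertible maps of the individual coordinates.

\subsection{GCL and the Variability Condition}
Let $d$ be uniform on $\{\pm1\}$. Draw $\z=(\x,\bu)$ from the joint law if $d=1$,
and from the product of the marginals if $d=-1$. We write $\E_{\mathcal D}$ for
expectation under the resulting law of $\z$, and $\E_\otimes$ for expectation under
the product of the marginals. GCL uses the discriminators and the loss
\[
r(\z)=\sum_{i=1}^D\phi_i(h_i(\x),\bu),\qquad
\Loss(r)=\E\log\big(1+e^{-d\,r(\z)}\big).
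\]
By Bayes' rule, the log-odds of $d=1$ given $\z$ are
\begin{equation}\label{eq:rstar}
r^\star(\z)=\log\frac{p(\x\mid\bu)}{p(\x)}=\sum_{i=1}^Dq_i(s_i,\bu)-\log p(\s).
\end{equation}

Let $\bm w(\s,\bu)=(q_1',\dots,q_D',q_1'',\dots,q_D'')$, where $q_i'$ and $q_i''$
are derivatives in $s_i$ evaluated at $(s_i,\bu)$. For
$\bu_0,\dots,\bu_{2D}\in\mathcal U$, let $\W$ be the $2D\times2D$ matrix with
columns $\bm w(\s,\bu_i)-\bm w(\s,\bu_0)$, $i\ge1$. The \emph{variability
condition} asks that, for every $\s$, some choice makes $\W$ invertible. Its
strength is measured by
\[
\sigma_*=\inf_{\s\in\mathcal S}\ \sup_{\bu_0,\dots,\bu_{2D}}\sigma_{\min}(\W).
\]
Lyu and Fu leave the dependence on $\s$ implicit. We read their $\sigma_*$ as this
uniform quantity.

\section{Finite-Sample Analysis by Integration by Parts}
Let $\widehat r$ minimize the empirical loss $\widehat\Loss$ over a class
$\mathcal R$, using $N$ i.i.d.\ copies of $(\z,d)$. Let $\bm h$ be its encoder, and
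put
\[
\y=\bm h(\x),\qquad \s=\bm v(\y)=\bm g^{-1}(\bm h^{-1}(\y)),\qquad
t=\widehat r-r^\star .
\]
We regard $t$ as a function of $(\y,\bu)$. The hypotheses of Lyu and Fu are as
follows.

\begin{assumption}[Original Setting]\label{as:orig}
The model \eqref{eq:model} holds with $0<\sigma_*<\infty$, $\|\x\|\le C_x$ and
$\|\bu\|\le C_u$. In $\mathcal R$, the maps $\bm h$ and $\phi_i$ are $L$-layer
networks without biases. Their weights satisfy $\|\bm P_l\|_F\le B_l$, and their
activations are $1$-Lipschitz and vanish at $0$. Moreover,
$\min_{r\in\mathcal R}\Loss(r)-\Loss(r^\star)\le\nu$. The learned $\bm h$ is a
smooth diffeomorphism onto its image, and $t$ is $C^4$ in $\y$ with
$|\partial_i^4t|\le C_t$ for all $i$.
\end{assumption}

Each network enlarges norms by a factor of at most $B=\prod_l B_l$. Hence every
$r\in\mathcal R$ satisfies $|r|\le\alpha:=(\sqrt D\,C_xB+DC_u)B$. Let
$\mathfrak R_N=\E\sup_{r\in\mathcal R}\frac1N\sum_\ell\xi_\ell\, r(\z_\ell)$ be the
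Rademacher complexity, where the $\xi_\ell$ are independent uniform signs. For
$\delta\in(0,1)$, set
\[
A=\frac{1+e^\alpha}{e^{\alpha/2}},\qquad
\mathcal E=\mathfrak R_N+\nu+\alpha\sqrt{\frac{\ln(1/\delta)}{N}},\qquad
\varepsilon=4A\sqrt{\mathcal E}.
\]
For $j<k$, the quantities of interest are
\[
\gam_{jk}=\partial_j\partial_k\bm v,\qquad
\kap=\big(\gam_{jk},\ \partial_jv_1\,\partial_kv_1,\ \dots,\
\partial_jv_D\,\partial_kv_D\big)\in\R^{2D}.
\]
The main theorem of \citet{lyufu} asserts that, with probability at least
$1-\delta$,
\begin{equation}\label{eq:LF}
\E_{\mathcal D}\|\gam_{jk}\|^2\le
O\!\left(\frac{D\,C_t\,A}{\sigma_*^2}\sqrt{\mathcal E}\right).
\end{equation}
Like them, we work with the longer vector $\kap$. Its last $D$ entries matter in
their own right. They vanish for all $j<k$ exactly when each row of the Jacobian of
$\bm v$ has one nonzero entry, whereas $\gam_{jk}$ vanishes for every linear
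$\bm v$. The link between $\kap$ and $t$ is a computation of \citet{gcl}.

\begin{fact}\label{fact:chain}
For $j<k$ and any $\bu_0,\dots,\bu_{2D}$, the $i$th entry of $\W^\top\kap$ at
$\s=\bm v(\y)$ is $t_{jk}(\y,\bu_0)-t_{jk}(\y,\bu_i)$.
\end{fact}
\begin{proof}
Apply $\partial_j\partial_k$ to $t(\y,\bu_0)-t(\y,\bu_i)$. The term $\log p(\s)$ of
\eqref{eq:rstar} cancels in this difference. Each $\phi_m(y_m,\bu)$ has zero
cross-derivative. Finally, the chain rule gives
$\partial_j\partial_k\sum_mq_m(v_m(\y),\bu)=\bm w(\s,\bu)^\top\kap$.
\end{proof}

Next come the three added conditions. From now on, $p$ is the density of $\y$. Its
support is compact, since $\|\y\|\le BC_x$.

\begin{assumption}[Regularity]\label{as:reg}\leavevmode
\begin{enumerate}
\item[(a)] $|r^\star|\le\alpha$.
\item[(b)] There is $\rho>0$ with the following property. For each $\s$, there are
sets $U_0,\dots,U_{2D}\subseteq\mathcal U$, each of probability at least $\rho$,
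such that $\sigma_{\min}(\W)\ge\sigma_*/2$ whenever $\bu_i\in U_i$ for all $i$.
\item[(c)] The density $p$ is $C^4$ on $\R^D$, and each $t(\cdot,\bu)$ has a $C^4$
extension to a neighborhood of the support of $p$. There is a function $V\ge0$
with $J:=(\E V(\y)^4)^{1/4}<\infty$ such that, almost everywhere,
\begin{equation}\label{eq:V}
|p_{ab}|\le\sqrt V\,p,\qquad |p_{aaaa}|\le Vp\qquad(1\le a,b\le D).
\end{equation}
\end{enumerate}
\end{assumption}

Condition (b) says that the auxiliary values which provide variability occur with
non-negligible probability. For finite $\mathcal U$ it always holds, with $\rho$
the smallest probability of a value. Condition (c) asks for a smooth density with
a finite moment of Fisher-information type. Appendix~\ref{ap:scope} gives
sufficient conditions for both.

The following lemma is the core of the proof.

\begin{lemma}[From Values to Cross-Derivatives]\label{lem:ibp}
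Let $p\ge0$ be a compactly supported $C^4$ function satisfying \eqref{eq:V}, and
let $j\ne k$. Let $f$ be $C^4$ near the support of $p$, with
$|f_{jjjj}|,|f_{kkkk}|\le C$ where $p>0$. Then
\[
\int f_{jk}^2\,p\le\int\big(4C|f|+52\,Vf^2\big)\,p .
\]
\end{lemma}
\begin{proof}
The product rule gives
\begin{align*}
2f_{aa}^2&=2ff_{aaaa}+(f^2)_{aaaa}-4(ff_{aa})_{aa},\\
2f_{jk}^2-2f_{jj}f_{kk}&=2(ff_{jk})_{jk}-(ff_{kk})_{jj}-(ff_{jj})_{kk}.
\end{align*}
Add the first line, for $a=j$ and for $a=k$, to the second. With $a,b$ ranging over
$\{j,k\}$, the sum is
\begin{equation}\label{eq:identity}
\|\bm H\|_F^2+(f_{jj}-f_{kk})^2
=\sum_a\big[2ff_{aaaa}+(f^2)_{aaaa}\big]-\sum_{a,b}\partial_a\partial_b(fM_{ab}),
\end{equation}
where
\[
\bm H=\begin{bmatrix}f_{jj}&f_{jk}\\ f_{jk}&f_{kk}\end{bmatrix},\qquad
\bm M=\begin{bmatrix}4f_{jj}+f_{kk}&-f_{jk}\\ -f_{jk}&f_{jj}+4f_{kk}\end{bmatrix}.
\]
Note that $\sum_{a,b}|M_{ab}|\le5\sum_{a,b}|f_{ab}|\le10\|\bm H\|_F$. Integrate
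\eqref{eq:identity} against $p$ and move the outer derivatives onto $p$. There are
no boundary terms, so \eqref{eq:V} yields
\[
\int\|\bm H\|_F^2\,p\le
\int\Big(4C|f|+2Vf^2+10\sqrt V\,|f|\,\|\bm H\|_F\Big)p .
\]
The last term in the parentheses is at most $50Vf^2+\frac12\|\bm H\|_F^2$. Subtract
the finite quantity $\frac12\int\|\bm H\|_F^2\,p$ from both sides and use
$f_{jk}^2\le\frac12\|\bm H\|_F^2$.
\end{proof}

The samples enter only through the next lemma, which is proved in
Appendix~\ref{ap:gap}.

\begin{lemma}[Error in Values]\label{lem:gap}
Under Assumptions~\ref{as:orig} and \ref{as:reg}(a), we have
$\E_\otimes t^2\le\varepsilon^2$ with probability at least $1-\delta$.
\end{lemma}

\begin{theorem}[{\bf Main Result}]\label{thm:main}
Under Assumptions~\ref{as:orig} and \ref{as:reg}, with probability at least
$1-\delta$, all pairs $j<k$ satisfy
\begin{equation}\label{eq:main}
\E_{\mathcal D}\|\gam_{jk}\|^2\le\E_{\mathcal D}\|\kap\|^2\le
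\frac{128\,D\,\varepsilon}{\rho\,\sigma_*^2}
\Big(C_t+13J\sqrt{2\alpha\min\{\varepsilon,2\alpha\}}\Big).
\end{equation}
\end{theorem}

Recall that $\varepsilon=4A\sqrt{\mathcal E}$. For $C_t>0$, the theorem therefore
gives \eqref{eq:LF} for every $N$, with implied constant
$512(1+26\alpha J/C_t)/\rho$. The term containing $J$ is of higher order in
$\varepsilon$. Once $338\,\alpha J^2\varepsilon\le C_t^2$, the implied constant is at
most $1024/\rho$.

The number $\rho$ is a property of the generative model. For example, $\rho=1/m$
is admissible for $m$ equally likely time frames, where variability forces
$m\ge2D+1$. The number $J$, like $C_t$, also depends on the learned encoder.
Section~\ref{sec:ex2} shows that neither $\rho$ nor $J$ can be deleted from
\eqref{eq:main}.

\paragraph{Proof Sketch.}
Fix $\y$ and pick in each $U_i$ a point where $t_{jk}^2$ is at most its mean over
$U_i$. Fact~\ref{fact:chain} then bounds $\|\kap\|^2$ by a multiple of
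$\E_{\bu}t_{jk}^2$. Lemma~\ref{lem:ibp} bounds the average of this quantity in
terms of $\E_\otimes t^2$, and Lemma~\ref{lem:gap} finishes the argument.
Appendix~\ref{ap:main} gives the complete proof.

\medskip
The original proof uses the mean-square bound at shifted features and prescribed
auxiliary values. If this is granted, its finite-difference route can also be
shortened to a few lines (Appendix~\ref{ap:granted}), and it gives \eqref{eq:LF}
with the constant $128$.

\begin{proposition}\label{prop:granted}
Let Assumption~\ref{as:orig} hold with $C_t>0$. Fix $j<k$ and put
$\eta=(\varepsilon/C_t)^{1/4}$. Let $\bu_0,\dots,\bu_{2D}$, which may depend
measurably on $\y$, satisfy $\sigma_{\min}(\W)\ge\sigma_*$. Suppose that each
$t(\cdot,\bu_i)$ is $C^4$ on the square
$\y+[-\eta,\eta]\bm e_j+[-\eta,\eta]\bm e_k$, with all fourth-order partial
derivatives bounded by $C_t$. Suppose also that
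\[
\E\, t(\y\pm\eta\bm e_j\pm\eta\bm e_k,\bu_i)^2\le\varepsilon^2
\]
for all $i$ and all four choices of signs. Then
$\E_{\mathcal D}\|\kap\|^2\le32\,DC_t\varepsilon/\sigma_*^2$.
\end{proposition}

\section{Related Works}
The closest work is \citet{lyufu}. The problem, the bound \eqref{eq:LF}, and the
plan of going from excess risk to function values to cross-derivatives are theirs.
Lemma~\ref{lem:gap} is their Lemma~3.7 up to constants. We reprove it with the
standard expression of the excess logistic risk as a Bregman divergence, which
makes their argument about the sign of a gradient term unnecessary.
Proposition~\ref{prop:granted} condenses their finite-difference idea.
Fact~\ref{fact:chain} and the variability condition come from \citet{gcl}.

Lemma~\ref{lem:ibp} is a weighted inequality of the type introduced by
\citet{gagliardo} and \citet{nirenberg}; see \citet{kp} for other weighted
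versions. Integration by parts is a classical way to prove such inequalities. The
second identity in our proof is the known divergence form of the Hessian
determinant. Interpolation inequalities are also an established tool in
nonparametric regression \citep{grasmair}. We claim no novelty for these tools,
only for their use in place of numerical differentiation in this theorem.

More recently, \citet{jiang} stated sample complexity bounds for nICA with a
different contrastive loss, measuring error by the mean correlation coefficient.
\citet{buchholz} and \citet{nelson} study approximate identifiability for nearly
isometric maps. These works concern other error criteria, and we know of no other
proof of \eqref{eq:LF}.

\section{Analytical Validation}\label{sec:ex}
This section gives two examples showing that Assumption~\ref{as:orig} alone does
not imply \eqref{eq:LF}. Neither is used in the proof of Theorem~\ref{thm:main}.

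\paragraph{Neural Network Settings}
Take $D=2$, $L=1$, $B_1=2$ and $C_x=C_u=4$, and fix $\delta$. Then $\mathcal R$
consists of the maps $\z\mapsto\bm\theta^\top\z$, with $\bm\theta$ in a compact
neighborhood of $\bm0$, and $\mathfrak R_N\to0$. In both examples $\z$ has a
density, so $\Loss$ is strictly convex in $\bm\theta$. Its gradient at $\bm0$ is
$-\E[d\z]/2=\bm0$, because the two classes share their marginals. By the uniform
law of large numbers, the empirical minimizer
$(\widehat{\bm\theta}_x,\widehat{\bm\theta}_u)$ tends to $\bm0$ in probability.

Now fix any invertible $\bm P$ with $\|\bm P\|_F\le2$. With probability tending to
one, the networks
\[
\bm h(\x)=\bm P\x,\qquad
\phi_i(y_i,\bu)=[\bm P^{-\top}\widehat{\bm\theta}_x]_i\,y_i
+\tfrac12\widehat{\bm\theta}_u^\top\bu
\]
obey the norm constraints. They then form an exact empirical minimizer.

\subsection{Failure of the Unqualified Statement}
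\paragraph{Data Generation}
Independently for $i=1,2$, draw $x_i$ uniformly from $(-1,1)$, draw an independent
$\beta_i$ uniformly from $(1,2)$, and then draw $n_i\sim\mathcal N(x_i,1/\beta_i)$.
Put $s_i=e^{x_i}$ and $\bu=(\beta_1,\beta_2,\tanh n_1,\tanh n_2)$. Up to terms that
depend only on $s_i$ or only on $\bu$,
\[
q_i(s_i,\bu)=\beta_in_i\log s_i-\tfrac12\beta_i(\log s_i)^2 .
\]
The coefficients $(\beta_in_i,\beta_i)_{i=1,2}$ fill an open set. The matrix of
first and second derivatives of $\log s$ and $-\frac12(\log s)^2$ has determinant
$-s^{-3}$, which does not vanish on $[1/e,e]$. Thus $\sigma_*>0$. It is finite
because the $\beta_i$ are bounded.

\paragraph{Results}
Choose $\bm h(\x)=c\,(x_1+x_2,\,x_1-x_2)$ with $0<c\le1$. The function $r^\star$
equals $-\frac12\sum_i\beta_i(n_i-x_i)^2$ plus a function of $\bu$. So $t$ is
quadratic in $\y$, and Assumption~\ref{as:orig} holds with $C_t=1$ and $\nu=\ln2$.
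The expression inside $O(\cdot)$ in \eqref{eq:LF} is then bounded uniformly in $N$
and $c$. However, $v_1(\y)=e^{(y_1+y_2)/(2c)}$, so
$\|\gam_{12}\|\ge1/(4ec^2)$. Taking $c$ small and then $N$ large refutes
\eqref{eq:LF}, even if its constant may depend on the generative model and on the
network class.

\subsection{The Roles of \texorpdfstring{$\rho$ and $J$}{rho and J}}\label{sec:ex2}
The previous example has an unbounded $r^\star$. The next one satisfies all of our
assumptions.

\paragraph{Data Generation}
For $0<\lambda\le1/2$, let $b_\lambda$ be the density on $(-\lambda,\lambda)$
proportional to $\exp(-1/(1-s^2/\lambda^2))$. Let $u_1,u_2$ be i.i.d.\ with a
positive even density on $(-1,1)$. Given $\bu$, let $\s$ have density
$\prod_ib_\lambda(s_i)(1+u_is_i)$, and put $\x=(s_1e^{-s_2},s_2)$. Then
$r^\star=\sum_i\log(1+u_is_i)$, so $|r^\star|\le2\lambda(|u_1|+|u_2|)\le\alpha$.

The entries of $\bm w(\s,\bu)-\bm w(\s,\bm0)$ are $c_i=u_i/(1+u_is_i)$ and
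$-c_i^2$. Take $\bu_0=\bm0$ and the four points $\pm\bm e_i/2$. Then $\W$ splits
into two Vandermonde-type blocks, which are invertible on $[-\frac12,\frac12]^2$.
Hence $\sigma_*$ exceeds a positive numerical constant.

\paragraph{Results}
Choose $\bm h(\x)=\x$, so that $\bm v(\y)=(y_1e^{y_2},y_2)$ and
$\|\gam_{12}\|^2=e^{2y_2}\ge1/e$. A numerical constant serves as $C_t$, and
Assumption~\ref{as:reg}(b,c) holds by Appendix~\ref{ap:scope}. Since
$0\in\mathcal R$ and the loss is $1$-Lipschitz, we may take $\nu=4\lambda\E|u_1|$.
Thus $\varepsilon$ can be made arbitrarily small in two ways, each time with $N$
large.

First, let $\lambda\to0$ with the law of $\bu$ fixed. The formulas for the $c_i$ do
not involve $\lambda$, so $\rho$ stays bounded below. Hence the term containing $J$
cannot be removed from \eqref{eq:main}. Second, let $\E|u_1|\to0$ with $\lambda$
fixed. Then $p$ and $J$ do not change, so the factor $1/\rho$ cannot be removed
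either.

\section{Conclusion}
The finite-sample bound for GCL-based nICA follows from a Bregman identity, an
integration by parts, and the variability condition. Some regularity of the
sampling distribution must be added to the original statement. We do not claim that
Assumption~\ref{as:reg} is the weakest possible. In particular, if the feature
density jumps at the boundary of its support, our argument gives the bound only on
compact subsets of the interior (Appendix~\ref{ap:scope}).

\appendix

\section{Proof of Lemma~\ref{lem:gap}}\label{ap:gap}
\subsection{Bound the Excess Risk}
We use two textbook results \citep[Chapter~26]{ssbd}.
\begin{itemize}
\item \emph{Symmetrization and contraction.} If the loss is $1$-Lipschitz in
$r(\z)$, then $\E\sup_{r\in\mathcal R}(\Loss-\widehat\Loss)(r)\le2\mathfrak R_N$.
\item \emph{McDiarmid's inequality.} If changing one of $N$ independent samples
changes $G$ by at most $c$, then $G\le\E G+c\sqrt{N\ln(1/\delta)/2}$ with
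probability at least $1-\delta$.
\end{itemize}
Let $r_0$ minimize $\Loss$ over $\mathcal R$, and put
$G=\sup_{r\in\mathcal R}(\Loss-\widehat\Loss)(r)-(\Loss-\widehat\Loss)(r_0)$.
Since $\widehat\Loss(\widehat r)\le\widehat\Loss(r_0)$, we have
$\Loss(\widehat r)-\Loss(r_0)\le G$. Also $\E G\le2\mathfrak R_N$. All losses lie in
an interval of length at most $2\alpha$, so $c=4\alpha/N$ is admissible. Therefore,
with probability at least $1-\delta$,
\[
\Loss(\widehat r)-\Loss(r^\star)
\le\nu+2\mathfrak R_N+\alpha\sqrt{8\ln(1/\delta)/N}\le3\mathcal E .
\]

\subsection{Bound the Error in Values}
Let $\psi(a)=\log(1+e^a)$. The loss of $r$ equals $\psi(r)-\bm1\{d=1\}\,r$, and
$\Pr(d=1\mid\z)=\psi'(r^\star)$. Since $\psi''\ge A^{-2}$ on $[-\alpha,\alpha]$,
\[
\Loss(\widehat r)-\Loss(r^\star)
=\E_{\mathcal D}\big[\psi(\widehat r)-\psi(r^\star)-\psi'(r^\star)\,t\big]
\ge\frac{\E_{\mathcal D}t^2}{2A^2}\ge\frac{\E_\otimes t^2}{4A^2}.
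\]
The last step keeps only the class $d=-1$. Hence
$\E_\otimes t^2\le12A^2\mathcal E\le\varepsilon^2$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}
Fix $\y$ and let $m=\E_{\bu}\,t_{jk}(\y,\bu)^2$, where $\bu$ follows its marginal
law. Each set $U_i$ associated with $\s=\bm v(\y)$ has probability at least $\rho$.
It therefore contains a point $\bu_i$ with $t_{jk}(\y,\bu_i)^2\le m/\rho$. By
Fact~\ref{fact:chain},
\begin{equation}\label{eq:pointwise}
\frac{\sigma_*^2}{4}\|\kap\|^2\le\|\W^\top\kap\|^2
=\sum_{i=1}^{2D}\big(t_{jk}(\y,\bu_0)-t_{jk}(\y,\bu_i)\big)^2\le\frac{8Dm}{\rho}.
\end{equation}
Average over $\y$, whose density is $p$ in both classes. Applying
Lemma~\ref{lem:ibp} to $t(\cdot,\bu)$ for each $\bu$ gives
\[
\E_{\mathcal D}\|\kap\|^2\le\frac{32D}{\rho\sigma_*^2}\,\E_\otimes t_{jk}^2
\le\frac{128D}{\rho\sigma_*^2}\,\E_\otimes\big[C_t|t|+13Vt^2\big].
\]
Put $\tau^2=\E_\otimes t^2$, so that $\E_\otimes|t|\le\tau$. Since $|t|\le2\alpha$,
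H\"older's inequality gives
\[
\E_\otimes[Vt^2]\le J\big(\E_\otimes|t|^{8/3}\big)^{3/4}\le J\tau\sqrt{2\alpha\tau}.
\]
On the event of Lemma~\ref{lem:gap}, which does not depend on $(j,k)$, we have
$\tau\le\min\{\varepsilon,2\alpha\}$. This proves \eqref{eq:main}. \qed

\section{Proof of Proposition~\ref{prop:granted}}\label{ap:granted}
Fix $\y$ and $i$, and let $f=t(\cdot,\bu_i)$. By the fundamental theorem of
calculus, the mean of $f_{jk}(\y+a\bm e_j+b\bm e_k)$ over $|a|,|b|\le\eta$ equals a
signed sum of the four corner values of $f$, divided by $4\eta^2$. This mean
differs from $f_{jk}(\y)$ by at most $C_t\eta^2$. Indeed, the linear Taylor term
averages to zero, and the remainder is at most $C_t(a^2+b^2)$. Minkowski's
inequality now gives
\[
\big(\E\,t_{jk}(\y,\bu_i)^2\big)^{1/2}\le\varepsilon/\eta^2+C_t\eta^2
=2\sqrt{C_t\varepsilon}.
\]
By Fact~\ref{fact:chain},
$\sigma_*^2\,\E_{\mathcal D}\|\kap\|^2\le2D\,(4\sqrt{C_t\varepsilon})^2
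=32DC_t\varepsilon$. \qed

\section{Scope of Assumption~\ref{as:reg}}\label{ap:scope}
\paragraph{Condition (a).}
The proofs use $\alpha$ only as a common bound on $r^\star$ and on the members of
$\mathcal R$. If $r^\star$ has a larger bound, that number can be used as $\alpha$.

\paragraph{Condition (b).}
Suppose that $\mathcal U$ lies in the support of the law of $\bu$. Suppose also that
$\bu\mapsto\bm w(\s,\bu)$ has a modulus of continuity that does not depend on $\s$.
For each $\s$, choose points with $\sigma_{\min}(\W)\ge3\sigma_*/4$. Let the $U_i$
be the balls in $\mathcal U$ around these points, with one radius so small that
$\W$ changes by at most $\sigma_*/4$ in operator norm. The support is compact, so
balls of a fixed radius centered in it have probability bounded below. This gives
(b).

\paragraph{Condition (c).}
Suppose that the density $\mu$ of $\s$ is smooth and compactly supported. Suppose
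that its derivatives of order at most four are bounded by $\Lambda\mu$, where
$\Lambda(\s)\ge1$ has finite moments of all orders. Products of the densities
$b_\lambda$ have this property. Let $\bm v$ be a smooth diffeomorphism between
neighborhoods of the two supports. Then
$p=(\mu\circ\bm v)\,|\det\nabla\bm v|$, and the chain rule gives \eqref{eq:V} with
$V$ a constant multiple of $(\Lambda\circ\bm v)^2$. Hence $J<\infty$.

\paragraph{Without condition (c).}
Suppose only that $p$ is continuous and positive on the open set $\mathcal Y$ of
features, and let $K\subset\mathcal Y$ be compact. Choose a smooth $\chi\ge0$,
compactly supported in $\mathcal Y$, with $\chi^{16}\le p$ everywhere and
$\chi^{16}\ge p/2$ on $K$. The weight $\chi^{16}$ satisfies \eqref{eq:V} with
$V=c\chi^{-4}$ on $\{\chi>0\}$, for some constant $c$. Moreover,
$J_K^4:=\int_{\{\chi>0\}}V^4\chi^{16}$ is finite. Integrate \eqref{eq:pointwise}
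against $\chi^{16}$ instead of $p$. Since $\chi^{16}\le p$, the rest of
Appendix~\ref{ap:main} is unchanged. It bounds
$\E_{\mathcal D}[\|\kap\|^2\bm1\{\y\in K\}]$ by twice the right-hand side of
\eqref{eq:main}, with $J_K$ in place of $J$.

\end{document}
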